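# Exact LMIs for Robust Monotonic Iterative Learning Control: a Threshold on the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether the finite impulse response learning functions that achieve a prescribed robust monotonic convergence rate can be described exactly by finitely many linear matrix inequalities (LMIs), with any number of auxiliary variables. We treat the z-domain problem with identity Q-filter, for scalar plants whose numerator and denominator depend affinely on a point of a simplex, and for rates strictly between the optimal rate and one. For two vertices we give a threshold in closed form. Up to this rate, checking the two vertex plants is enough. Above it, no exact LMI exists once the learning function has sufficiently many causal and non-causal taps. For any number of vertices there is a threshold below which exact LMIs exist for every order. Above it they fail for all large non-causal orders, provided that the plant is in general position. The plant used by Su to illustrate a sum of squares design method lies above the threshold at every rate considered. We also give a plant for which causal learning functions with 13 taps have no exact LMI.

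## I. Introduction

Iterative learning control (ILC) corrects the input of a repeated task with the error of the previous trial. To exclude large learning transients, one asks that the error contract at every trial and for every plant in an uncertainty set [2]. Sufficient conditions for this property have been obtained from $\mu$-analysis [3] and from worst-case norm-optimal design [4].

Su [1] gave a necessary and sufficient condition for plants depending on a point of a simplex and for learning functions of freely chosen order. It rests on the matrix version of Pólya's theorem [5], and it is an LMI in the taps once a relaxation degree has been fixed. The degree needed may depend on the learning function, so the method solves a sequence of programs. In the example of [1], however, every degree tried returns the same rate. This suggests asking whether some fixed degree, or some other LMI altogether, describes *all* learning functions of a given order that achieve a given rate. A designer who fixes some taps, or adds further objectives, needs this whole set.

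There are good reasons to expect a positive answer. The set is convex and semialgebraic. For a fixed plant it is described by the bounded real lemma. At a fixed frequency it is described by a convex semialgebraic subset of the plane, and every such set has an LMI representation [7].

On the other hand, Scheiderer [8] showed that some convex semialgebraic sets have no LMI representation; see also [9]. Bodirsky, Kummer and Thom [10] characterized the representable cones of nonnegative polynomials with prescribed support, using power substitutions. Reznick [11] ruled out uniform sum of squares (SOS) multipliers by a scaling argument. We borrow ideas from these works, but their results do not decide the present question. Here the plant is fixed, only one complex gain is free at each frequency, and the constraint is quadratic in the uncertainty. Obstructions to LMI formulations in control are also studied in [12], where, for instance, a hole in a set of robust gains prevents convexification. Our sets are convex from the start.

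This work shows that the answer is governed by a threshold on the rate. Throughout, the Q-filter is the identity, the plant coefficients are affine in the uncertainty, and the rate $\gamma$ lies strictly between the optimal rate and one. For two distinct vertex plants $b_1/a_1$ and $b_2/a_2$, the threshold is
$$
\gamma_v=\inf_{|z|=1}\frac{|a_1b_2-a_2b_1|}{|\bar a_1b_2-\bar a_2b_1|},
$$
where zeros of the numerator are omitted. If $\gamma\le\gamma_v$, the vertices suffice. If $\gamma>\gamma_v$, no LMI of any size is exact for learning functions with enough causal and non-causal taps (Theorem 9). Thus, with one uncertain parameter, exact LMIs exist for all orders only when the interior of the parameter interval can be ignored. Theorem 13 gives a threshold for any number of vertices, with a general position assumption in its negative part.

Section II formulates the problem, and Section III constructs the obstruction. Section IV derives the thresholds, beginning with two vertices. Section V treats two examples, and Section VI concludes.

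### Notation

The imaginary unit is $j$ and the unit circle is $\mathbb T$. We write $z=e^{j\omega}$, or $z(x)=(1+jx)/(1-jx)$ with $x\in\mathbb R$. The standard simplex in $\mathbb R^n$ is $\Lambda$, with vertices $e_1,\dots,e_n$. An FIR function is a Laurent polynomial in $z$ with real coefficients. The *relative radius* of a disc in $\mathbb C$ is its radius divided by the modulus of its center.

### Spectrahedral shadows

A *shadow* is a set $\{l:\exists\xi,\ M(l,\xi)\succeq0\}$, where $M$ is an affine symmetric matrix function. We use the following known facts.

**(F1)** Finite intersections and affine slices of shadows are shadows. So is the convex hull of finitely many compact shadows [13].

**(F2)** A real symmetric matrix polynomial in one variable is positive semidefinite on $\mathbb R$ if and only if it is SOS [6]. Consequently, if a symmetric matrix polynomial or trigonometric polynomial has coefficients affine in $l$, then positive semidefiniteness on a closed interval or arc defines a shadow. To see this, parametrize the interval or arc rationally and clear denominators.

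**(F3)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of two variables satisfies a nonzero polynomial equation and is continuous outside an algebraic curve [14].

## II. Design Sets and Vertex Tangencies

Consider the update $U_{\text{next}}=U+zL(z)E$ of [1], with Q-filter equal to one and
$$
L(z)=\sum_{p=-k_1}^{k_2}l_pz^{-p},\qquad l\in\mathbb R^{k_1+k_2+1}.
$$
We call $(k_1,k_2)$ the *order*; $L$ is causal if $k_1=0$. Absorbing the shift into the plant $P$, write
$$
G(z,\lambda)=zP(z,\lambda)=\frac{b(z,\lambda)}{a(z,\lambda)}
=\frac{\sum_i\lambda_ib_i(z)}{\sum_i\lambda_ia_i(z)},\qquad\lambda\in\Lambda .
$$
The $a_i,b_i$ are real polynomials, and $a$ has no zeros on $\mathbb T\times\Lambda$, as robust stability guarantees. Put $G_i=b_i/a_i$ and $\Delta_{ik}=a_ib_k-a_kb_i$. The robust monotonic convergence rate of $L$ is
$$
J(L)=\max_{z\in\mathbb T,\ \lambda\in\Lambda}|1-L(z)G(z,\lambda)| .
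$$
Let $\gamma_{\rm opt}$ be the infimum of $J$ over FIR functions of all orders. **We assume throughout that $\gamma_{\rm opt}<\gamma<1$.** In particular, $G$ has no zeros on $\mathbb T\times\Lambda$. Fix an FIR function $L_\circ$ with $J(L_\circ)<\gamma$.

**Definition 1.** The *design set* of a given order is $\mathcal D=\{l:J(L)\le\gamma\}$. The order *admits an exact LMI* if there is a shadow $\mathcal C$ with
$$
\{l:J(L)<\gamma\}\subseteq\mathcal C\subseteq\mathcal D .
$$

This covers both strict and non-strict formulations. By slicing, an order that admits no exact LMI passes this property to every larger order.

**Problem 2.** Given the plant and $\gamma$, decide whether every order admits an exact LMI.

For a complex gain $\ell$, define
$$
F(z,\ell,\lambda)=\gamma^2-|1-\ell G(z,\lambda)|^2=\frac{\lambda^TH(z,\ell)\lambda}{|a(z,\lambda)|^2},
$$
$$
H_{ik}=\operatorname{Re}\big[\gamma^2\bar a_ia_k-\overline{(a_i-\ell b_i)}\,(a_k-\ell b_k)\big].
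$$
The function $F$ is concave in $\ell$. The inequality $F\ge0$ says that $\ell\ne0$ and that $G(z,\lambda)$ lies in the disc with center $1/\ell$ and relative radius $\gamma$.

If $H_{ii}=0$, the derivative of $F$ at $e_i$ in the direction $e_m-e_i$ is
$$
\frac{2H_{im}}{|a_i|^2}=2\operatorname{Re}(\bar E\ell d_m),\qquad E=1-\ell G_i,\quad d_m=\frac{\Delta_{im}}{a_i^2}. \tag{1}
$$
If also $H_{ik}=0$, and $\lambda'=\lambda-\lambda_ie_i$, then
$$
\lambda^TH\lambda=2\lambda_i\sum_{m\ne i,k}H_{im}\lambda_m+\lambda'^TH\lambda' . \tag{2}
$$

**Definition 3.** A *tangency at rate $\gamma$* is a tuple $(z,\ell,i,k)$ with $z\in\mathbb T$ and $i\neq k$ such that $F(z,\ell,\cdot)\ge0$ on $\Lambda$ and $H_{ii}=H_{ik}=0$. It is *regular* if, in addition, $F>0$ on $\Lambda\setminus\{e_i\}$ and $H_{im}>0$ for all $m\ne i,k$.

At a tangency, the worst plant is a vertex and the error is stationary along an edge leaving that vertex. A regular tangency has $G_k(z)\neq G_i(z)$, that is, $\Delta_{ik}(z)\ne0$. Write $\lambda(t)=(1-t)e_i+te_k$.

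**Lemma 4.** *Let $(z_0,\ell_0,i,k)$ be a tangency with $\Delta_{ik}(z_0)\ne0$. Then $z_0\ne\pm1$, and the differentials of $F$ and $\partial_tF$ with respect to $\ell$, taken at $t=0$, are linearly independent over $\mathbb R$. Hence the equations $H_{ii}=H_{ik}=0$ have an analytic semialgebraic solution $\ell_*(x)$ through $(z_0,\ell_0)$, defined on an open interval $I$. If the given tangency is regular, then so is $(z(x),\ell_*(x),i,k)$ for all $x\in I$, after shrinking $I$.*

*Proof.* Write $\ell=\ell_0$, $g=G_i(z_0)$ and $d=d_k\ne0$. If $z_0=\pm1$, then $G$ is real along the edge. The function $|1-\ell G|^2$ is strictly convex in the real variable $G$ and stationary at $g$. It therefore exceeds $\gamma^2$ at nearby points of the edge, which is impossible.

By (1), $\ell d/E=j\theta$ with $\theta$ real and nonzero. Using $\bar\ell\bar d=-\bar E\ell d/E$ and $E+\ell g=1$, we find that the two differentials are
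$$
\delta\mapsto2\operatorname{Re}(\bar Eg\,\delta),\qquad
\delta\mapsto2\operatorname{Re}\big((\bar Ed-g\bar\ell\bar d)\delta\big)=2\operatorname{Re}\big((\bar Ed/E)\,\delta\big).
$$
The ratio of their coefficients is $d/(Eg)=j\theta/(\ell g)$. It is not real, because $\operatorname{Re}(\ell g)\ge1-\gamma>0$. The implicit function theorem now gives $\ell_*$, whose graph is semialgebraic by local uniqueness.

Finally, the inequalities $H_{im}>0$ and the positivity of $F$ on the facet $\lambda_i=0$ are open conditions. By (2), they imply regularity. ∎

By conjugation we may always take $I\subset(0,\infty)$.

## III. An Obstruction to Exact LMIs

The first lemma restricts the ways in which valid inequalities of a shadow can degenerate. Its first step is the factorization argument of [8], [15], and the passage to leading terms follows [8], [9]. We take leading terms at an end of the parameter interval, where fractional powers must be allowed, as in [10].

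**Lemma 5.** *Let $\mathcal C$ be a nonempty shadow. Let $\Phi_{x,t}$, $(x,t)\in I\times(0,1)$, be affine functions that are nonnegative on $\mathcal C$ and whose coefficients are semialgebraic in $(x,t)$.*

*For all but finitely many $x_0\in I$, there are an integer $N\ge1$ and a set $\Sigma$ of sums of squares in $\mathbb R[X,S,S^{-1}]$, closed under pointwise limits on $\mathbb R\times(0,\infty)$, with the following property. If $l_\varepsilon\in\mathcal C$ and*
$$
\lim_{\varepsilon\downarrow0}\varepsilon^{-6}\,\Phi_{x_0+\varepsilon X,\ \varepsilon^3T}(l_\varepsilon)=\psi(X,T)\qquad(X\in\mathbb R,\ T>0),
$$
*then $\psi(X,S^N)\in\Sigma$.*

*Proof.* *Step 1.* Write $\mathcal C=\{\pi(\xi):M(\xi)\succeq0\}$ with $\pi$ and $M$ affine. Restrict $\xi$ to the affine hull of the feasible set, and compress $M$ to the range of its value at a relative interior point. This makes the LMI strictly feasible. Append a diagonal entry $1$ to $M$.

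By semidefinite duality, there are square matrices $C(x,t)$ such that, for all $\xi$,
$$
\Phi_{x,t}(\pi(\xi))=\operatorname{tr}\big(C(x,t)^TM(\xi)C(x,t)\big).
$$
By (F3), we may choose $C$ semialgebraic. For feasible $\xi$, the right side is the squared Frobenius norm of $M(\xi)^{1/2}C(x,t)$. Hence, for each $l\in\mathcal C$, the function $(x,t)\mapsto\Phi_{x,t}(l)$ is a sum of squares from the finite-dimensional space $\mathcal V$ spanned by the entries of $C$.

*Step 2.* Let $h$ be an entry of $C$, and let $p(x,t,h)=0$ with $p$ square-free. Form the product of the leading coefficient of $p$ in its last variable, its discriminant in that variable, and a nonzero polynomial vanishing at the discontinuities of $h$. Write this product as $t^rq(x,t)$ with $q(x,0)\not\equiv0$.

Suppose that $q(x_0,0)\ne0$. For small $\rho$, the roots of $p$ form a finite unramified covering of the complex domain $\{|x-x_0|<\rho,\ 0<|t|<\rho\}$. This covering becomes trivial after a substitution $t=s^N$. The roots are then holomorphic and bounded by a negative power of $|s|$. By continuity, $h(x,s^N)$ coincides with one of them for real $x$ near $x_0$ and small $s>0$.

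Thus, after excluding finitely many $x_0$ and taking a common $N$, every element of $\mathcal V$ has a convergent expansion in $x-x_0$ and $s$, with powers of $s$ bounded below.

*Step 3.* Give $x-x_0$ weight $1$ and $s$ weight $3/N$. By elimination, the germs of $\mathcal V$ have a basis $g_1,\dots,g_m$ whose lowest-weight parts $p_1,\dots,p_m$ are linearly independent Laurent polynomials. If $p_i$ has weight $\sigma_i$, then
$$
g_{i,\varepsilon}(X,S):=\varepsilon^{-\sigma_i}g_i(x_0+\varepsilon X,\varepsilon^{3/N}S)\longrightarrow p_i(X,S).
$$
Collect these functions into vectors $\mathbf g_\varepsilon$ and $\mathbf p$. By Step 1,
$$
\varepsilon^{-6}\Phi_{x_0+\varepsilon X,\ \varepsilon^3S^N}(l_\varepsilon)=\mathbf g_\varepsilon^TB_\varepsilon\mathbf g_\varepsilon,\qquad B_\varepsilon\succeq0 .
$$
Choose $m$ points of $\mathbb R\times(0,\infty)$ at which the values of $\mathbf p$ form a basis. Summing over these points shows that $\operatorname{tr}(B_\varepsilon\Pi_\varepsilon)$ is bounded, where $\Pi_\varepsilon$ converges to a positive definite matrix. So $B_\varepsilon$ is bounded, and a convergent subsequence gives
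$$
\psi(X,S^N)\in\Sigma:=\{\mathbf p^TB\mathbf p:B\succeq0\}.
$$
The same boundedness argument shows that $\Sigma$ is closed. ∎

The limit that we shall produce is a square minus a cube, a shape familiar from Stengle's example [16]. For $0<c\le1$, set
$$
f_c(X,T)=(T+r)^2-c\,r^3,\qquad r=1-X^2 .
$$

**Lemma 6.** *We have $f_c\ge0$ for $T\ge0$. For no $N\ge1$ is $f_c(X,S^N)$ a sum of squares in $\mathbb R[X,S,S^{-1}]$.*

*Proof.* Nonnegativity is clear if $r\le0$. If $0<r\le1$, then $(T+r)^2\ge r^2\ge cr^3$.

Suppose that $f_c(X,S^N)=\|g(X,S)\|^2$ for a vector $g$ of Laurent polynomials. Extreme powers of $S$ cannot cancel, so $g=\sum_{p=0}^Ng_p(X)S^p$. Since $\|g_N\|^2=1$, the vector $g_N$ is constant. Since $\|g_0\|^2=r^2(1-cr)$, we have $g_0=r\,h$, where $h$ is affine in $X$ and $\|h\|^2=1-cr$.

At $X=\pm1$ we have $\|g\|^2=S^{2N}$, which forces $g(\pm1,S)=g_NS^N$. Differentiating $\|g\|^2=f_c(X,S^N)$ in $X$ at these two points gives
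$$
\langle g_N,\partial_Xg(\pm1,S)\rangle=r'(\pm1).
$$
Setting $S=0$ yields $\langle g_N,h(\pm1)\rangle=1$. As $h$ is affine, $\langle g_N,h(0)\rangle=1$. This contradicts $\|g_N\|=1$ and $\|h(0)\|^2=1-c<1$. ∎

Now let $\ell_*(x)$, $x\in I$, be a curve of regular tangencies as in Lemma 4. Since $F$ is quadratic in $\ell$,
$$
F\big(z(x),\ell_*(x)+\delta,\lambda(t)\big)=A(x)t^2+U_x(\delta)+2A(x)\,t\,V_x(\delta)-|G|^2|\delta|^2+O(t^3+t^2|\delta|). \tag{3}
$$
Here $G=G(z(x),\lambda(t))$ and $A=H_{kk}/|a_i|^2>0$, and the real-linear functionals $U_x,V_x$ are independent by Lemma 4. Let $\nu(x),\mu(x)\in\mathbb C$ be the dual basis:
$$
U_x(\nu)=V_x(\mu)=1,\qquad U_x(\mu)=V_x(\nu)=0 .
$$
All these data are analytic and semialgebraic in $x$.

Minimizing (3) over $t\ge0$ gives, to leading order, the constraint $U\ge\kappa V^2+A\min(V,0)^2$ with $\kappa=|G_i|^2|\mu|^2$. So the boundary of the set of admissible gains has a jump in curvature at $\ell_*$. This jump is the source of the obstruction.

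We say that an FIR function $L_0$ *grazes* the curve at $x_0\in I$ if:

- **(a)** $F(z,L_0(z),\lambda)>0$ for all $\lambda\in\Lambda$ and all $z\in\mathbb T$ other than $z(x_0)$ and its conjugate;
- **(b)** $L_0(z(x))-\ell_*(x)=\zeta\,(x-x_0)^6+O(|x-x_0|^7)$ with $U_{x_0}(\zeta)>0$.

**Lemma 7.** *Let $k_1+k_2\ge11$. Suppose that, for infinitely many $x_0\in I$, some function of order $(k_1,k_2)$ grazes the curve at $x_0$. Then this order admits no exact LMI.*

*Proof.* Suppose that $\mathcal C$ is a shadow as in Definition 1.

*Step 1: valid inequalities.* With $z=z(x)$, define
$$
\Phi_{x,t}(l)=F\big(z,L(z),\lambda(t)\big)+|G(z,\lambda(t))|^2\,\big|L(z)-\ell_*(x)+t\mu(x)\big|^2 .
$$
The terms in $|L(z)|^2$ cancel, so $\Phi_{x,t}$ is affine in $l$. It is nonnegative on $\mathcal D\supseteq\mathcal C$, and its coefficients are semialgebraic.

Choose $x_0$ outside the exceptional set of Lemma 5 such that a grazing function $L_0$ exists. Put
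$$
y=x-x_0,\quad A=A(x_0),\quad\kappa=|G_i(z(x_0))|^2|\mu(x_0)|^2,\quad\beta=U_{x_0}(\zeta),\quad\alpha=\sqrt{\beta/A}.
$$

*Step 2: perturbing $L_0$.* Fix $\eta>0$ and define
$$
v_\varepsilon=\alpha\varepsilon(\varepsilon^2-y^2),\qquad
u_\varepsilon=(A+\kappa)v_\varepsilon^2+\beta(y^2-\varepsilon^2)^3+\eta\varepsilon^6 .
$$
The polynomials $v_\varepsilon$ and $u_\varepsilon-\beta y^6$ have coefficients of size $O(\varepsilon)$.

Twelve consecutive real taps can match any complex Taylor polynomial of degree five at $x_0$, by Hermite interpolation at $z(x_0)$ and its conjugate. Hence there is $L_\varepsilon$ of order $(k_1,k_2)$, with coefficients within $O(\varepsilon)$ of those of $L_0$, such that
$$
(L_\varepsilon-L_0)(z(x))=\mu(x)v_\varepsilon+\nu(x)(u_\varepsilon-\beta y^6)+O(\varepsilon y^6).
$$
Let $\delta=L_\varepsilon(z(x))-\ell_*(x)$ and $\varrho=|y|+\varepsilon+t^{1/3}$. By (b),
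$$
U_x(\delta)=u_\varepsilon+O(\varrho^7),\qquad V_x(\delta)=v_\varepsilon+O(\varrho^6),\qquad\delta=\mu(x_0)v_\varepsilon+O(\varrho^4).
$$
Substitution in (3) gives
$$
F\big(z(x),L_\varepsilon(z(x)),\lambda(t)\big)=F_0+O(\varrho^7),\qquad
F_0=A(t+v_\varepsilon)^2+\beta(y^2-\varepsilon^2)^3+\eta\varepsilon^6, \tag{4}
$$
and
$$
\Phi_{x,t}(l_\varepsilon)=F_0+\kappa(t+v_\varepsilon)^2+O(\varrho^7). \tag{5}
$$
The implied constants may depend on $\eta$, but not on $y,t,\varepsilon$.

*Step 3: feasibility.* The polynomial $F_0$ is homogeneous of degree six when $y,\varepsilon,t$ have weights $1,1,3$. For $\varepsilon>0$ and $t\ge0$,
$$
F_0=\varepsilon^6\Big[\beta f_1\Big(\frac y\varepsilon,\frac t{\alpha\varepsilon^3}\Big)+\eta\Big]>0 .
$$
For $\varepsilon=0$ it equals $At^2+\beta y^6$. Compactness of $\{\varrho=1\}$ therefore gives $F_0\ge c_\eta\varrho^6$ with $c_\eta>0$. So (4) is positive whenever $\varrho$ is positive and small.

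Since $H_{im}>0$, the function $F$ increases in the directions $e_m-e_i$, $m\ne i,k$, near $(z(x_0),\ell_*(x_0),e_i)$. Thus, for all small $\varepsilon>0$, we have $F(z,L_\varepsilon(z),\lambda)>0$ on a neighborhood of $(z(x_0),e_i)$ in $\mathbb T\times\Lambda$ that does not depend on $\varepsilon$. The same holds on the conjugate neighborhood.

Outside these two neighborhoods, $F(z,L_0(z),\lambda)$ has a positive lower bound, by (a) and regularity. Since $L_\varepsilon\to L_0$, we conclude that $J(L_\varepsilon)<\gamma$ for small $\varepsilon$. Hence $l_\varepsilon\in\mathcal C$.

*Step 4: the limit.* Put $c=A/(A+\kappa)$. By (5),
$$
\varepsilon^{-6}\Phi_{x_0+\varepsilon X,\ \varepsilon^3T}(l_\varepsilon)\longrightarrow\frac\beta c\,f_c(X,T/\alpha)+\eta .
$$
By Lemma 5, $(\beta/c)f_c(X,S^N/\alpha)+\eta\in\Sigma$. Neither $N$ nor $\Sigma$ depends on $\eta$, so we may let $\eta\to0$. After rescaling $S$, this contradicts Lemma 6. ∎

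**Theorem 8.** *If there is a regular tangency at rate $\gamma$, then there is $k_0$ such that no order with $k_1,k_2\ge k_0$ admits an exact LMI.*

*Proof.* We construct a grazing function at each $x_0\in I$. Write $z(x_0)=e^{j\omega_0}$.

Choose a continuous function $\chi$ on the upper half circle, with values in $[0,1]$. Require that it equal $(x-x_0)^6$ near $x_0$, be positive away from $x_0$, and equal $1$ outside a compact subinterval of $I$. Define
$$
Y=(1-\chi)\ell_*+\chi L_\circ ,
$$
and extend $\chi$ and $Y$ to $\mathbb T$ by conjugate symmetry. Concavity of $F$ in $\ell$ gives
$$
F(z,Y(z),\lambda)\ge\chi(z)\big(\gamma^2-J(L_\circ)^2\big). \tag{6}
$$
Moreover, $Y$ satisfies (b) with $\zeta=L_\circ(z(x_0))-\ell_*(x_0)$. Indeed, concavity gives
$$
U_{x_0}(\zeta)\ge F\big(z(x_0),L_\circ(z(x_0)),e_i\big)>0 .
$$

It remains to replace $Y$ by an FIR function. Let $L_1$ be an FIR function with the same Taylor polynomial of degree six as $Y$ at $x_0$, and let $W=(z+z^{-1}-2\cos\omega_0)^7$. The quotient $(Y-L_1)/W$ is continuous and conjugate symmetric. By Fejér's theorem, it is within any $\tau>0$ of an FIR function $R$.

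Then $L_0=L_1+WR$ satisfies $|L_0-Y|\le\tau|W|$. This preserves (b). Since $|W|\le C\chi$ for a constant $C$, inequality (6) gives (a) when $\tau$ is small.

The interval $I$ is uncountable and there are countably many orders. Hence one order contains grazing functions for infinitely many $x_0$. Lemma 7 applies to every sufficiently large order. ∎

## IV. Threshold Results

We shall use a simple enlargement of discs. Let $D_0$ be a disc of radius $R_0$ and relative radius less than $\gamma$, and let $p\in\partial D_0$ have outward unit normal $\mathbf n$. The function $R-\gamma|p-R\mathbf n|$ is negative at $R_0$ and positive for large $R$, so it vanishes at some $R>R_0$. The disc $D$ with center $p-R\mathbf n$ and radius $R$ then satisfies:
$$
D\text{ has relative radius }\gamma,\qquad p\in\partial D,\qquad D_0\setminus\{p\}\subset\operatorname{int}D. \tag{7}
$$

### A. Two vertices

Let $n=2$, and define on $\mathbb T$
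$$
\Delta=a_1b_2-a_2b_1,\qquad\Gamma=\bar a_1b_2-\bar a_2b_1,\qquad\Omega=\bar a_1a_2-\bar a_2a_1 .
$$
We assume $\Delta\not\equiv0$, since otherwise there is no uncertainty. Direct expansion gives
$$
\Omega G=\Gamma-\Delta\,\frac{\bar a}{a},\qquad
|\Gamma|^2=|\Delta|^2+4\operatorname{Im}(\bar a_1a_2)\operatorname{Im}(\bar b_1b_2). \tag{8}
$$
If $\Delta(z)\ne0$, the map $G(z,\cdot)$ is injective on $\Lambda$. When $\Omega\ne0$, its image is an arc of the circle with center $\Gamma/\Omega$ and radius $|\Delta/\Omega|$. When $\Omega=0$, its image is a straight segment and $|\Gamma|=|\Delta|$. Set
$$
\gamma_v=\inf\{|\Delta(z)|/|\Gamma(z)|:\ z\in\mathbb T,\ \Delta(z)\ne0\}.
$$

**Theorem 9.** *Let $n=2$, $\Delta\not\equiv0$ and $\gamma_{\rm opt}<\gamma<1$.*

*(i) If $\gamma\le\gamma_v$, then for every order*
$$
\mathcal D=\{l:\ \|1-LG_1\|_\infty\le\gamma,\ \ \|1-LG_2\|_\infty\le\gamma\},
$$
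*and this set is a shadow.*

*(ii) If $\gamma>\gamma_v$, then no order with $k_1$ and $k_2$ both sufficiently large admits an exact LMI.*

*Proof.* (i) Suppose that, at some $z$, a gain $\ell$ meets the bound $\gamma$ at both vertices but not on all of $\Lambda$. On the open segment between $L_\circ(z)$ and $\ell$ there is a gain whose worst-case error equals $\gamma$. By convexity, its errors at both vertices are less than $\gamma$.

Let $D$ be the disc of this gain, with center $m$. The set $G(z,\Lambda)$ lies in $D$ and touches $\partial D$, while its endpoints are interior to $D$. It is therefore neither a point nor a straight segment. Its circle, with center $m'$ and radius $\rho$, is internally tangent to $\partial D$ and different from it. Thus $m'\ne m$, and
$$
\rho=\gamma|m|-|m-m'|\le\gamma|m'|-(1-\gamma)|m-m'|<\gamma|m'| .
$$
This says that $|\Delta|/|\Gamma|<\gamma$, contrary to $\gamma\le\gamma_v$. So the vertices suffice. Each vertex constraint defines a shadow, by a Schur complement and (F2).

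(ii) Choose $z$ with $0<|\Delta|<\gamma|\Gamma|$. Then $\Omega\ne0$, and $G(z,\Lambda)$ lies on the boundary of a disc of relative radius less than $\gamma$. Apply (7) at $p=G_1(z)$, and let $1/\ell$ be the center of the resulting disc.

The two circles are tangent at $p$, so $H_{11}=H_{12}=0$. By injectivity, $F>0$ on $\Lambda\setminus\{e_1\}$. Hence $(z,\ell,1,2)$ is a regular tangency, and Theorem 8 applies. ∎

**Remark 10.** For a fixed rate and relaxation degree, the SOS constraint of [1, Theorem 12] defines a shadow inside $\mathcal D$. Its strict scalar inequality can be written as a $2\times2$ LMI with one extra variable. In case (ii), at any one sufficiently large order, every relaxation degree therefore misses some $L$ with $J(L)<\gamma$. The same holds for every sound relaxation that is jointly affine in $l$ and its auxiliary variables, whatever multipliers or parameter-dependent Lyapunov functions it uses.

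This is consistent with [1, Lemma 10], where the degree may depend on $L$. It does not prevent the optimal value from being reached at a low degree, and it does not concern tests whose data depend nonlinearly on $l$.

The time domain behaves differently. For two vertices and a fixed trial length, the lifted condition of [1] is a matrix polynomial inequality in a single scalar parameter. By (F2), it always has an exact LMI.

### B. General simplex

For general $n$, let $\gamma_t$ be the infimum of the rates in $(0,1)$ at which a tangency exists. Put $\gamma_t=1$ if there is none.

**Lemma 11.** *If there is no tangency at rate $\gamma$, then $\mathcal D$ is a shadow for every order.*

*Proof.* We first reduce to edges, by the argument of the edge theorem [17]. Fix $z$ and $\ell$, and let $w$ be a value of $1-\ell G(z,\cdot)$ of maximal modulus. Then $0$ lies in the convex hull of the complex numbers $a_i-\ell b_i-wa_i$. Take a minimal subfamily with this property. By Carathéodory's theorem, it is affinely independent and has at most three members.

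If it had three, then $0$ would be interior to their triangle. This would persist under small changes of $w$, so every number near $w$ would also be a value, contradicting maximality. Thus $F\ge0$ on $\Lambda$ if and only if $F\ge0$ on every edge.

Let $H^{ik}$ be the $2\times2$ principal submatrix of $H$ belonging to an edge. Fix $l^0\in\mathcal D$ and $z_0\in\mathbb T$, and evaluate $H$ at $(z_0,L^0(z_0))$. There are two cases.

- Suppose that $H_{ik}>0$. At all nearby $(z,\ell)$, the edge constraint is equivalent to $H_{ii}\ge0$ and $H_{kk}\ge0$.
- Suppose that $H_{ik}\le0$. Then $H_{ii},H_{kk}>0$, because a zero diagonal entry would force $H_{ik}=0$ and give a tangency. So either $H_{ik}<0$ or $H^{ik}\succ0$. At all nearby $(z,\ell)$, the edge constraint is equivalent to $H^{ik}\succeq0$.

Identify $\mathbb C$ with $\mathbb R^2$. Let $K$ have columns $a_i,a_k$, and let $B$ have columns $a_i-Lb_i,\ a_k-Lb_k$. Then
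$$
H^{ik}\succeq0\iff\begin{pmatrix}\gamma^2K^TK&B^T\\B&I_2\end{pmatrix}\succeq0 .
$$
The matrix on the right is a trigonometric polynomial that is affine in $l$. The constraint $H_{ii}\ge0$ is treated in the same way, with one column.

By compactness of $\mathbb T$, there is a closed cube centered at $l^0$ in which $\mathcal D$ is described by finitely many such inequalities, each imposed on a closed arc. By (F2), the part of $\mathcal D$ in this cube is a compact shadow.

The set $\mathcal D$ is compact, since $|L|\le2/\min|G|$ on $\mathbb T$ for its members. So finitely many of these cubes cover it. Being convex, $\mathcal D$ is the convex hull of the corresponding pieces, and (F1) finishes the proof. ∎

Put $w_i(z)=(a_i(z),b_i(z))\in\mathbb C^2$. The plant is in *general position* if the following hold for all distinct $i,k,m$:

- **(G1)** $\Delta_{ik}$ has no zeros on $\mathbb T$;
- **(G2)** $w_i,w_k,w_m$ are linearly independent over $\mathbb R$ at every non-real $z\in\mathbb T$;
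- **(G3)** $\Delta_{ik}/\Delta_{im}$ is not real on all of $\mathbb T$.

**Lemma 12.** *If the plant is in general position and $\gamma>\gamma_t$, then there is a regular tangency at rate $\gamma$.*

*Proof.* Take a tangency at a rate less than $\gamma$, with frequency $z_0$ and vertex $i$. By (G1) and the first assertion of Lemma 4, whose proof applies at any rate in $(0,1)$, the point $z_0$ is not real. Enlarge the disc of this tangency at $p=G_i(z_0)$ as in (7), and let $1/\ell$ be the new center. The tangent line at $p$ is unchanged, so we obtain a tangency at rate $\gamma$.

Let $c_m=\bar E\ell d_m$ for $m\neq i$, with the notation of (1). These numbers are nonzero and have nonnegative real parts. By (7), $F(z_0,\ell,\lambda)$ vanishes exactly when $G(z_0,\lambda)=p$, that is, when
$$
\sum_{m\ne i}\lambda_mc_m=0. \tag{9}
$$
Let $\mathcal T$ be the nonempty set of indices with $\operatorname{Re}c_m=0$.

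We claim that the $c_m$, $m\in\mathcal T$, all lie on the same half of the imaginary axis. Otherwise (9) holds at an interior point $\lambda$ of an edge with vertices $k,m\in\mathcal T$. Then $\lambda_kw_k+\lambda_mw_m=\theta w_i$ for a complex number $\theta$, which is not real by (G2).

Let $h$ be the Hermitian form on $\mathbb C^2$ associated with $\gamma^2|a|^2-|a-\ell b|^2$. It is nondegenerate because $\ell\ne0$. The nonnegative quadratic $\lambda^TH\lambda$ vanishes at an interior point of the edge, so $H^{km}$ annihilates $(\lambda_k,\lambda_m)^T$. This gives $\operatorname{Re}h(\theta w_i,w_k)=0$. Also $\operatorname{Re}h(w_i,w_k)=H_{ik}=0$. Hence
$$
h(w_i,w_k)=0=h(w_i,w_i).
$$
By (G1), the vectors $w_i,w_k$ form a basis of $\mathbb C^2$. This contradicts nondegeneracy and proves the claim.

It follows that (9) forces $\lambda=e_i$. In particular, $F>0$ on the facet $\lambda_i=0$.

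Suppose that the $c_m$, $m\in\mathcal T$, lie on the upper half axis; the other case is symmetric. Take $z\ne z_0$ sufficiently close to $z_0$. By (G3) and analyticity, the arguments of the numbers $d_m(z)$, $m\in\mathcal T$, are distinct, and they are close to one another. Choose $k\in\mathcal T$ with the largest argument. Let $\ell'$ be the solution of $H_{ii}=H_{ik}=0$ at $z$ given by Lemma 4.

At $(z,\ell')$, the number $c_k$ has argument $\pi/2$, and the other $c_m$ with $m\in\mathcal T$ have slightly smaller arguments. Thus $H_{im}>0$ for these $m$. By continuity, $H_{im}>0$ also for $m\notin\mathcal T\cup\{i\}$, and $F>0$ on the facet $\lambda_i=0$. By (2), the tuple $(z,\ell',i,k)$ is a regular tangency. ∎

**Theorem 13.** *Let $\gamma_{\rm opt}<\gamma<1$.*

*(i) If $\gamma<\gamma_t$, then $\mathcal D$ is a shadow for every order.*

*(ii) If $\gamma>\gamma_t$ and the plant is in general position, then no order with $k_1$ and $k_2$ both sufficiently large admits an exact LMI.*

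*Proof.* Part (i) follows from Lemma 11. Part (ii) follows from Lemma 12 and Theorem 8. ∎

**Remark 14.** General position is generic in the following sense. Fix pairwise distinct, monic, stable denominators of one degree. Let the vertex numerators of $P$ range over the real polynomials of degree at most $m_0$, where $m_0\ge1$. Then (G1)–(G3) hold for almost all numerator coefficients.

To see this, note that at a non-real $z$ the values $b_i(z)$ can be prescribed freely. Also, $a_i/a_k$ is real at only finitely many points of $\mathbb T$. Otherwise it would be real on $\mathbb T$ and analytic outside the disc, including at infinity, and hence equal to $1$.

Away from these finitely many points, failure of (G1) or (G2) at a given $z$ imposes two independent real linear conditions on the numerators. A one-parameter semialgebraic family of subspaces of codimension two has measure zero. Failure at each remaining point, and failure of (G3), are proper algebraic conditions.

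## V. Examples

### A. The plant of [1]

The example in [1] has two vertices:
$$
a_1=20z^2+6z+7,\quad b_1=z(40z+14),\qquad
a_2=20z^2+10z+10.2,\quad b_2=z(40z+26).
$$
We compute $\Delta=80z(z-0.7)^2$ and
$$
\operatorname{Im}(\bar a_1a_2)=-(71.2+128\cos\omega)\sin\omega,\qquad
\operatorname{Im}(\bar b_1b_2)=-480\sin\omega .
$$
At $\cos\omega=0.9$, identity (8) gives $|\Delta|=18.4$ and $|\Gamma|^2=68337.28$. Hence $\gamma_v<0.071$.

At $z=-1$ we have $G_1=26/21$ and $G_2=70/101$. The identity $G_1(1-\ell G_2)-G_2(1-\ell G_1)=G_1-G_2$ gives
$$
\gamma_{\rm opt}\ge\frac{G_1-G_2}{G_1+G_2}=\frac{289}{1024}>0.28 .
$$

The rate $0.32$ is obtained numerically in [1], and the inequality $\gamma_{\rm opt}<1$ can also be checked by hand. We have $|a_1|^2=560\cos^2\omega+324\cos\omega+205>144$. Therefore $|a/a_1-1|<0.6$, and similarly $|b/b_1-1|\le12/26$. Both bounds are below $1/\sqrt2$, so $\operatorname{Re}(G/G_1)>0$. A small positive multiple of a sufficiently accurate FIR approximation of $1/G_1$ then has $J<1$.

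Thus Theorem 9(ii) applies to **every** $\gamma\in(\gamma_{\rm opt},1)$. At each such rate, all sufficiently large non-causal orders admit no exact LMI for this second-order plant.

### B. A causal example of explicit order

Fix $\gamma\in(0,1)$ and let $n=2$. Define $P=z^{-1}G$, where
$$
G(z,\lambda)=1-\gamma z^{-6}h,\qquad h=\frac{4+\lambda_2(z+z^{-1})}{4+2\lambda_2z^{-1}} .
$$
This plant is stable and strictly proper, and its numerator and denominator are affine in $\lambda$. On $\mathbb T$ we have $h=(\operatorname{Re}q)/q$ with $q=4+2\lambda_2z^{-1}$. Hence
$$
\operatorname{Re}h=|h|^2\ge\tfrac19,\qquad1-|h|^2=\frac{4\lambda_2^2\sin^2\omega}{|q|^2}.
$$
Since $F(z,1,\lambda)=\gamma^2(1-|h|^2)$, the constant gain $\ell_*=1$ is a curve of regular tangencies for $0<\omega<\pi$.

For real $W\ge0$ and $\ell=1+\tau z^{-6}W$,
$$
F(z,\ell,\lambda)=\gamma^2(1-|h|^2)+2\gamma\tau W|h|^2(1-\gamma\cos6\omega)-\tau^2W^2|G|^2 .
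$$
If $W$ is bounded and $\tau>0$ is small, this is at least a positive multiple of $W$. Taking $W=1$ shows that $\gamma_{\rm opt}<\gamma$.

Now take $W=(\cos\omega-\cos\omega_0)^6$, for any $\omega_0\in(0,\pi)$. Then $L_0=1+\tau z^{-6}W$ is a causal FIR function of order $(0,12)$. The last display gives (a), and its term linear in $\tau$, evaluated at $\lambda_2=0$, gives the sign required in (b). So $L_0$ grazes the curve at $\omega_0$.

By Lemma 7, the causal learning functions with 13 taps that achieve the rate $\gamma$ for this plant admit no exact LMI.

## VI. Conclusion

For z-domain ILC with identity Q-filter and affine simplex uncertainty, the existence of exact LMIs for all orders is governed by a threshold on the rate. With two vertices, every rate strictly between the optimum and one is classified: either the vertex plants suffice, or no LMI is exact at large non-causal orders. With more vertices, the threshold is the infimum of the rates at which a vertex tangency occurs. In that case our results leave open the threshold rate itself, and the rates above it for plants not in general position. It also remains to find the threshold for a given plant when the learning function must be causal, and to treat general Q-filters.
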